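\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Egen}{\mathcal{E}_{\mathrm{gen}}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{A Sharp Iteration Threshold for the Statistical Query Cost\\ of Learning Discretized Implicit Euler Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Surrogates for implicit time steps are trained on the output of a nonlinear solver that is stopped after $m$ iterations. Chen, Krishnan and Yang gave generalization bounds for such surrogates that are free of the curse of dimensionality. We show that $m$ decides whether the training can also be free of it. We study the finite difference implicit Euler step on $d$ nodes for a reaction--diffusion equation on a cube with an unknown reaction. The solver is Picard's or Newton's method, under hypotheses that guarantee convergence. Let $m_*=\log(1/\eps)/\log(1/\mu)$ for Picard's method with contraction factor $\mu$, and $m_*=\log_2\log_2(1/\eps)$ for Newton's method. Fix $\alpha\in(0,1)$ and a large $d$. For the worst input distribution, the statistical query cost of accuracy $\eps$ is $\mathcal O(\eps^{-13})$ if $m=1$ or $m\ge(1+\alpha)m_*$. In the whole range $2\le m\le(1-\alpha)m_*$ it lies between $\eps^{-(d-1)+o(1)}$ and $\mathcal O(\eps^{-(d+5)})$. For two Picard iterations and correlational queries, a lower bound exponential in $d$ holds for uniformly distributed inputs at accuracy $d^{-8}$. Under standard cryptographic assumptions, no polynomial-time learner exists for any fixed $m\ge2$.
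\end{abstract}

\section{Introduction}
Implicit schemes integrate stiff equations with large time steps, at the price of a nonlinear solve in each step. Operator learning offers to replace this solve by a network trained on input--output pairs. Consider
\begin{equation}\label{eq:pde}
\partial_tu=\Delta u+f(u)\quad\text{in }(0,1)^s,\qquad u=0\quad\text{on the boundary}.
\end{equation}
An implicit Euler step of length $\tau$ maps $u$ to the solution $v$ of $(1-\tau\Delta)v=u+\tau f(v)$. In practice the training label is not $v$, but the $m$th iterate of a solver for this equation.

Chen, Krishnan and Yang \cite{CKY} take that iterate as their learning target. They decompose $m$ Picard or Newton iterations into linear maps and nonlinearities of at most two variables, and then apply the theory of \cite{CWY}. With $n$ samples, the resulting bounds on the squared error decay like $n^{-2/3}\log n$ and $n^{-1/2}\log n$, with prefactors polynomial in the encoding dimension $d$ \cite[Theorems 3.9 and 3.20]{CKY}. The bounds allow any compactly supported input distribution, and the learner is not told $f$. They concern a global minimizer of a nonconvex training loss, so they leave open how hard it is to find a predictor of this quality.

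Later work also counts samples or parameters. Polynomial sample complexity for Fourier neural operators is proved in \cite{CSW}. Taniguchi and Sonoda \cite{TS} allow an unknown nonlinearity and bound the estimation error uniformly in the Picard depth. Schaeffer \cite{Sch} gives upper and lower parameter counts for semilinear equations. The curses of parametric and data complexity \cite{LS,KLM} concern general Lipschitz or differentiable operators, which form far larger classes than ours. The effect of inexact training solvers on the accuracy of an emulator is studied in \cite{KT}. We are not aware of earlier work that relates the cost of training to the number of solver iterations.

\textbf{Main Contributions:} We determine when the polynomial bounds of \cite{CKY} can be extended from the number of samples to the cost of training. We work with the finite difference form of the two solvers on $d$ nodes, for $d$ above a constant, and with reactions that satisfy the hypotheses of \cite{CKY}. Let $m_*$ be as in the abstract. To leading order, it is the number of iterations that the solver needs to reach accuracy $\eps$.

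Our main result, Theorem \ref{thm:main}, is an unconditional threshold in the statistical query model, which includes gradient descent with gradients of limited precision. For fixed $d$ and the worst input distribution, the cost is $\mathcal O(\eps^{-13})$ if $m=1$ or $m\ge(1+\alpha)m_*$. It is $\eps^{-d+\mathcal O(1)}$ for all $2\le m\le(1-\alpha)m_*$. Thus the curse of dimensionality appears at the second iteration and keeps its full strength until the solver has almost converged. Throughout, $\mathcal O(\eps^{-5})$ samples suffice if computation is free.

The hard input distributions are finitely supported, and they can be placed near any prescribed initial state. For two Picard iterations we also treat the uniform distribution on $[-1,1]^d$. There, learners that use only correlations with the labels, as gradient descent on the square loss does, have cost $e^{\Omega(d)}$ at accuracy $d^{-8}$ (Theorem \ref{thm:uniform}).

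Two conditional results cover arbitrary algorithms. If learning with errors is hard, then no learner runs in time polynomial in $d$ and $1/\eps$ for a fixed $m\ge2$ (Theorem \ref{thm:lwe}). If local pseudorandom generators exist, then for fixed $m\ge2$ no prescribed rate $n^{-\alpha}$ is attained in polynomial time on fine grids (Theorem \ref{thm:prg}).

The new ingredient is a pair of constructions in which the solver reads a secret table from the reaction function, computes one bit from it, and erases every other trace of the table. We combine them with known tools: the parity lower bound \cite{Kea,BFJ}, the hardness of learning decryption functions \cite{KV,KS,Reg}, the use of local generators by Daniely and Vardi \cite{DV}, and the near orthogonality of periodic ridge functions \cite{SVWX,Sha}.

\textbf{Organization:} Section \ref{sec:form} sets up the problem. Section \ref{sec:upper} gives the learning algorithms, and Section \ref{sec:embed} gives the two constructions. Section \ref{sec:sq} proves the threshold, Section \ref{sec:poly} treats polynomial time, and Section \ref{sec:concl} lists open questions.

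\section{Problem Formulation}\label{sec:form}
We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $\|\cdot\|_2$ for the Euclidean versions. Scalar functions and products act on vectors componentwise. The vector $\one$ has all entries equal to one, $e_j$ is a coordinate vector, and $[K]=\{1,\dots,K\}$. The space dimension $s$ and the positive numbers $\tau,q,\Lambda$ are fixed. Constants depend only on them, unless they carry the subscript $d$.

\subsection{Problem}
Let $A$ be the standard second-order finite difference matrix of $-\Delta$ for \eqref{eq:pde}, with mesh size $h=1/(N+1)$ and $d=N^s$ interior nodes. Put $B=I+\tau A$ and $g=\tau f$. Starting from $u^{(0)}=u\in[-1,1]^d$, the two solvers are
\begin{align}
Bu^{(i+1)}&=u+g(u^{(i)}) &&\text{(Picard)},\label{eq:picard}\\
Bu^{(i+1)}&=u+g(u^{(i)})+g'(u^{(i)})\,(u^{(i+1)}-u^{(i)}) &&\text{(Newton)}.\label{eq:newton}
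\end{align}
The target is $\Phi_g(u)=u^{(m)}$. These are the operators of \cite{CKY} written on the encoded space, where their low complexity structure is established. No projection error arises.

A learner knows $B$, $m$ and the solver, but not $g$. Its data are pairs $(u,v)$ with $u\sim\gamma$ and $v=\Phi_g(u)$, where $\gamma$ is a probability measure on $[-1,1]^d$. It may return any map $H$, whose generalization error is
\[
\Egen(H)=\E_{u\sim\gamma}\|H(u)-\Phi_g(u)\|^2 .
\]
The learner has \emph{accuracy} $\eps\in(0,1)$ if, for every $g$ in the class $\Gc$ below, $\Egen(H)\le\eps^2$ with probability at least $2/3$.

\subsection{Assumptions}
\begin{assumption}[Reaction class]\label{as:class}
The class $\Gc$ consists of all $g\in C^1(\R)$ with $|g(0)|\le1$ and the following property. For Picard's method, $|g'|\le q$, where $q<1$. For Newton's method, $-q\le g'\le0$ and $g'$ is $\Lambda$-Lipschitz, where $\Lambda\le1/8$.
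\end{assumption}

This assumption is in force throughout. In the Newton case the exact step $v$ satisfies $\|v\|\le2$ by Lemma \ref{lem:matrix}(a) below. Hence $\Lambda\|v-u\|\le3/8<\sqrt2-1$, which is the smallness condition of \cite{CKY}. In the Picard case the contraction factor is
\[
\mu=q\|B^{-1}\|_2\in\bigl[q/(1+\tau s\pi^2),\,q\bigr].
\]
We write $R=B^{-1}$ for Picard's method and $R=(B+\frac q2I)^{-1}$ for Newton's method.

\begin{lemma}\label{lem:matrix}
\emph{(a)} If $D$ is diagonal with entries at most $q_0<1$, then $\|(B-D)^{-1}\|\le1/(1-q_0)$.

\emph{(b)} There is an integer $\kappa$ with $4\le\kappa\le Cd^3$ such that $\|R^{-1}\|\le\kappa$ and all entries of $R$ lie in $[1/\kappa,Ch]$.

\emph{(c)} $\|B^{-1}\|\le1-e^{-1/\sqrt\tau}$.
\end{lemma}
\begin{proof}
Part (a) follows from diagonal dominance, and $\|R^{-1}\|\le Ch^{-2}\le Cd^2$. For $s=1$, the matrix $A$ has orthonormal eigenvectors $(\sqrt{2h}\sin(l\pi jh))_j$ with eigenvalues in $[4l^2,\pi^2l^2]$. Expanding in their tensor products bounds the entries of $R$ by $(2h)^sN^{s-1}\sum_l(4\tau l^2)^{-1}\le Ch$.

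For the lower bound, use $|\sin lx|\le l|\sin x|$ and $\sin(\pi jh)\ge2h$. For $s=1$ and $t\ge1$, every entry of $e^{-tA}$ is at least
\[
8h^3e^{-\pi^2t}\Bigl(1-\sum_{l\ge2}l^2e^{-(4l^2-\pi^2)}\Bigr)\ge4h^3e^{-\pi^2t}.
\]
For general $s$, the matrix $e^{-tA}$ is a tensor power of this one, and it is nonnegative for all $t\ge0$. Keeping only $1\le t\le2$ in $(B+cI)^{-1}=\tau^{-1}\int_0^\infty e^{-(1+c)t/\tau}e^{-tA}\,dt$ proves (b).

Finally, $z(x)=1-e^{(x_1-1)/\sqrt\tau}$ is nonnegative on the closed cube, and its interior nodal values satisfy $Bz\ge\one$. Hence $B^{-1}\one\le z$, which gives (c).
\end{proof}

\begin{assumption}[Fine grid]\label{as:grid}
We have $d\ge d_0$. The constant $d_0\ge3$ is so large that the entries of $R$ are at most $(1-q)/2$ for Picard's method, and at most $1/2$ for Newton's method.
\end{assumption}

This assumption is also in force throughout. The next lemma collects the stability and convergence properties of the solvers.

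\begin{lemma}\label{lem:solver}
There is a constant $Y$ such that all iterates lie in $[-Y,Y]^d$. Let $\|\cdot\|_*$ be the norm of $C^0[-Y,Y]$ for Picard's method and of $C^1[-Y,Y]$ for Newton's method. Uniformly in $m$,
\begin{equation}\label{eq:stable}
\|\Phi_g(u)-\Phi_{\tilde g}(\tilde u)\|\le C\bigl(\|u-\tilde u\|+\|g-\tilde g\|_*\bigr).
\end{equation}
Moreover, $v=\Phi_g(u)$ satisfies $\|Bv-u-g(v)\|\le Cr_m$, where $r_m=\sqrt d\,\mu^m$ for Picard's method and $r_m=4^{-2^m}$ for Newton's method.
\end{lemma}
\begin{proof}
For Picard's method, $\|R\|\le1$ and $q<1$ give $Y=2/(1-q)$ and \eqref{eq:stable} by induction. The residual is $g(u^{(m-1)})-g(u^{(m)})$, and $\|u^{(m)}-u^{(m-1)}\|_2\le2Y\sqrt d\,\mu^{m-1}$.

For Newton's method, let $z,z^+$ be consecutive iterates. The matrix $B-\operatorname{diag}g'(z)$ has an inverse of norm at most one. Hence
\[
\|z^+\|\le1+\|g(z)-g'(z)z\|\le2+\|z\|^2/16,
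\]
and we may take $Y=3$. For $|y|\le3$, the map $t\mapsto g(t)+g'(t)(y-t)$ is $\frac34$-Lipschitz on $[-3,3]$. Subtracting the equations for two sequences therefore gives
\[
\|z^+-\tilde z^+\|\le\|u-\tilde u\|+\tfrac34\|z-\tilde z\|+7\|g-\tilde g\|_*,
\]
which implies \eqref{eq:stable}. Let $\varsigma_i=\|u^{(i)}-u^{(i-1)}\|$. By Taylor's formula the residual of $u^{(i)}$ has norm at most $\varsigma_i^2/16$, and this norm bounds $\varsigma_{i+1}$. Since $\varsigma_1\le4$, the last residual is at most $16\cdot4^{-2^m}$.
\end{proof}

The class $\Gc$ has a $\delta$-net in $\|\cdot\|_*$ with at most $e^{C/\delta}$ elements, by the entropy bound for Lipschitz functions on an interval \cite{KoT}. Take $\delta=\eps/C$ and minimize the empirical error over this net. By \eqref{eq:stable} and Hoeffding's inequality, this learner has accuracy $\eps$ with $\mathcal O(\eps^{-5})$ samples, for all $d$ and $m$. So a shortage of data is not the cause of any lower bound below.

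\subsection{Training Cost}
\begin{definition}[Statistical queries \cite{Kea}]
A \emph{query} is a measurable function $\varphi(u,v)$ with values in $[-1,1]$. An oracle of tolerance $\xi\in(0,1]$ answers with any number within $\xi$ of $\E\varphi(u,\Phi_g(u))$. A statistical query (SQ) learner sees the data only through $Q$ adaptive queries, and it must be accurate for every such oracle. It may be randomized, and its other computations are free. Its \emph{cost} is $Q/\xi^2$. We let $\mathcal C(d,m,\eps)$ be the supremum over $\gamma$ of the infimal cost of accuracy $\eps$, for learners that know $\gamma$.
\end{definition}

Up to a logarithm, the cost is the number of evaluations used when the queries are answered by sample averages. Each component of a bounded population gradient is a query. The model therefore covers gradient descent on any architecture, if the gradients are known to precision $\xi$.

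\section{Upper Bounds}\label{sec:upper}
\subsection{One Iteration or a Converged Solver}
The first learner fits $g$ to the residual of the scheme, as is common in the discovery of dynamics \cite{KD}. This problem is convex, and we solve it with inexact gradients as in \cite{FGV}.

\begin{proposition}\label{prop:easy}
There is $c>0$ with the following property. If $m=1$ or $r_m\le c\eps$, then an SQ learner that does not know $\gamma$ has accuracy $\eps$ at cost $C\eps^{-13}$. It can be run on samples in time polynomial in $d$ and $1/\eps$.
\end{proposition}
\begin{proof}
Divide $[-Y,Y]$ into $2J$ equal cells. Let $g_\theta$ be continuous, affine on each cell, and constant outside $[-Y,Y]$. The parameter $\theta$ lists $g_\theta(0)\in[-1,1]$ and the $2J$ slopes, each restricted to the range allowed for $g'$ in Assumption \ref{as:class}. Thus $\theta$ ranges over a box. With $g_\theta'$ the right derivative, define
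\[
\Res_\theta(u,v)=Bv-u-\begin{cases}
g_\theta(v),&m\ge2,\\
g_\theta(u),&m=1,\text{ Picard},\\
g_\theta(u)+g_\theta'(u)(v-u),&m=1,\text{ Newton}.
\end{cases}
\]
Let $H_\theta(u)$ be the zero of $\Res_\theta(u,\cdot)$. For $m=1$ it solves a linear system. For $m\ge2$ it is the fixed point of the contraction $z\mapsto B^{-1}(u+g_\theta(z))$ in the Picard case, and of $z\mapsto(B+qI)^{-1}(u+qz+g_\theta(z))$ in the Newton case. In every case $\Res_\theta(u,v)=(B-D)(v-H_\theta(u))$ for a diagonal $D$ with entries in the allowed range of slopes. Lemma \ref{lem:matrix}(a) gives
\[
\Egen(H_\theta)\le C\mathcal L(\theta),\qquad \mathcal L(\theta):=\E\|\Res_\theta(u,\Phi_g(u))\|^2 .
\]

The loss $\mathcal L$ is convex, because $\Res_\theta$ is affine in $\theta$. Let $\theta^*$ represent the interpolant of $g$. Then $\mathcal L(\theta^*)\le CJ^{-2}$ if $m=1$. Otherwise $\mathcal L(\theta^*)\le C(J^{-2}+r_m^2)$ by Lemma \ref{lem:solver}.

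The integrand of $\mathcal L$ has subgradients with entries bounded by $C$. So $2J+1$ queries give a subgradient of $\mathcal L$ with error $C\xi$ in each entry. Run $T$ projected subgradient steps of size $T^{-1/2}$, and call the approximate subgradients $p_t$. Telescoping $\|\theta_t-\theta^*\|_2^2$ gives $T^{-1}\sum_t\langle p_t,\theta_t-\theta^*\rangle\le CJT^{-1/2}$. Passing to exact subgradients adds $CJ\xi$. The average iterate therefore has loss at most $\mathcal L(\theta^*)+CJ(T^{-1/2}+\xi)$.

Take $J\asymp\eps^{-1}$, $T\asymp\eps^{-6}$ and $\xi\asymp\eps^3$. The cost is $T(2J+1)\xi^{-2}\le C\eps^{-13}$. Each query can be answered with $\mathcal O(\xi^{-2}\log Q)$ fresh samples.
\end{proof}

\subsection{Any Number of Iterations}
The second learner uses only \eqref{eq:stable} and the entropy of $\Gc$. We shall see that its exponent is optimal up to an additive constant.

\begin{proposition}\label{prop:generic}
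For both solvers and all $m$, we have $\mathcal C(d,m,\eps)\le C_d\,\eps^{-(d+5)}$.
\end{proposition}
\begin{proof}
Partition $[-1,1]^d$ into $M\le(3/\delta)^d$ cubes of side at most $\delta$. Call a cube $U$ heavy if $\gamma(U)\ge\delta^2/M$. The other cubes have total mass at most $\delta^2$. Let $z(g)$ list the vectors $\gamma(U)^{-1/2}\int_U\Phi_g\,d\gamma$ over the heavy cubes. By \eqref{eq:stable}, the number $\|z(g)-z(\tilde g)\|_2$ is within $C\sqrt d\,\delta$ of the distance between $\Phi_g$ and $\Phi_{\tilde g}$ in $L^2(\gamma;\R^d)$.

For a sign vector $\chi$, the number $\langle\chi,z(g)\rangle$ is the mean of a function of $(u,v)$ bounded by $dY\sqrt M/\delta$. One query of tolerance $\xi=\delta^2/(dY\sqrt M)$ determines it to within $\delta$. Make this query for $Q=\lceil C/\delta\rceil$ independent uniform sign vectors $\chi_i$. Let $\mathcal N$ be a $\delta$-net of $\Gc$ with $\log|\mathcal N|\le C/\delta$. By the Johnson--Lindenstrauss lemma for random signs \cite{Ach}, with probability at least $2/3$ we have
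\[
\tfrac14\|y\|_2^2\le Q^{-1}\textstyle\sum_i\langle\chi_i,y\rangle^2\le4\|y\|_2^2\qquad\text{for all }y=z(g)-z(\tilde g),\ \tilde g\in\mathcal N.
\]
Choose the $\hat g\in\mathcal N$ that fits the answers best in least squares. Comparison with the net point nearest to $g$ gives $\|z(g)-z(\hat g)\|_2\le C\sqrt d\,\delta$. Hence $\Egen(\Phi_{\hat g})\le Cd\delta^2$. The cost is at most $C_d\delta^{-d-5}$, and we take $\delta=\eps/(C\sqrt d)$.
\end{proof}

\section{Hiding a Computation in the Solver}\label{sec:embed}
Let $m\ge2$, and fix a cube $\mathcal U=u^*+[-\eta,\eta]^d\subset[-1,1]^d$ and positive integers $K,S$. A \emph{word} is an element $a\in[K]^{d-1}$. A \emph{table function} is a map
\[
F(a)=P(\Sigma(a)),\qquad \Sigma(a)=\sum_{j<d}T_j(a_j),
\]
where $T_j:[K]\to\{0,1,2,\dots\}$, $\sum_j\max T_j\le S$, and $P:\{0,\dots,S\}\to\{0,1\}$.

\begin{definition}[Embedding]
An \emph{embedding with gap $G$} consists of a set $W$ of words and, for $a\in W$, vectors $u(a)\in\mathcal U$ and $V(a,0),V(a,1)\in\R^d$ with $\|V(a,1)-V(a,0)\|\ge G$. We require that for every table function $F$ there is a $g\in\Gc$ with
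\[
\Phi_g(u(a))=V(a,F(a))\qquad\text{for all }a\in W .
\]
A random embedding is \emph{dense} if each fixed word lies in $W$ with probability at least $0.99$.
\end{definition}

The objects $W,u,V$ do not depend on $F$. So the full output vector, even at infinite precision, reveals only the bit $F(a)$. Given a predictor $H$, let $\hat y(a)\in\{0,1\}$ minimize $\|H(u(a))-V(a,y)\|$. A wrong bit forces an error of at least $G/2$. If $\gamma$ is the law of $u(a)$ for a random $a\in W$, Markov's inequality gives
\begin{equation}\label{eq:decode}
\Egen(H)\le(G/8)^2\quad\Longrightarrow\quad\Pr[\hat y(a)\ne F(a)]\le1/16 .
\end{equation}

Both constructions start from a random base point $\bar u$, so that different nodes read different parts of $g$. Put $n_0=200m^2d^2$ and $\sigma=\eta/(8\kappa n_0)$. Draw $\bar u$ uniformly from the grid $u^*+\frac{\eta}{2n_0}[n_0]^d$.

\begin{lemma}\label{lem:generic}
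Consider at most $m^2d^2$ affine functions on $\R^d$, each with a linear coefficient of modulus at least $1/(2\kappa)$. With probability at least $1-1/200$, all of them have modulus at least $\sigma$ at $\bar u$.
\end{lemma}
\begin{proof}
Along the coordinate with the large coefficient, consecutive values of a function differ by at least $2\sigma$. At most one of these $n_0$ values lies in $(-\sigma,\sigma)$. Now take a union bound.
\end{proof}

We fix a smooth $\beta:\R\to[0,1]$ that equals one on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$. The letter $c_0$ denotes a sufficiently small rational constant in $(0,\frac18]$.

\subsection{Implicit Euler with Picard's method}
The first $m-2$ iterations will be affine, and they converge almost as slowly as $\Gc$ permits. The next iteration reads the tables $T_j$, and the resolvent adds their entries at node $d$. The last iteration applies $P$ at that node, while all other nodes sit on flat pieces of $g$. Because the tables are read late, the gap is the minimum of $\mu^m$ and $1/K$ rather than their product. This makes the threshold abrupt.

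\begin{proposition}\label{prop:picard}
Picard's method admits a dense random embedding with gap
\[
G\ge\Bigl(\frac{\eta}{mdS}\Bigr)^{C}\min\{\mu^m,1/K\}.
\]
\end{proposition}
\begin{proof}
\emph{Step 1: the affine iteration.} Put $k=m-2$, $\tilde q=q(1-1/m)$ and $L=\|(qR)^m\|\in[\mu^m,1)$. For the reaction $g_0(t)=\tilde qt+b$, the iterates are $M_iu+b\,n_i$, where
\[
M_0=I,\qquad M_i=R(I+\tilde qM_{i-1}),\qquad n_i=\sum_{l=0}^{i-1}(\tilde qR)^lR\one .
\]
Here and below $n_i$ denotes this vector, and the empty sum is zero. Lemma \ref{lem:matrix}(b) gives $Rz\ge\kappa^{-1}\|z\|\one$ for $z\ge0$. Since $(1-1/m)^{m-1}\ge1/3$, we get
\begin{equation}\label{eq:slope}
\frac{L}{3\kappa}\le(n_{i'}-n_i)_j\le\frac1{1-q}\qquad(0\le i<i'<m,\ j\le d).
\end{equation}
The constant $b\in[0,\frac12]$ will be drawn independently of $\bar u$. Write $\bar u^{(i)}=M_i\bar u+b\,n_i$. We claim that, with probability at least $1-1/200$,
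\begin{equation}\label{eq:sep}
|\bar u^{(i)}_j-\bar u^{(i')}_{j'}|\ge\sigma\qquad(j\ne j',\ 0\le i,i'<m).
\end{equation}
The $M_i$ are polynomials in $R$ with nonnegative coefficients, and $\|M_i\|\le1/(1-q)$. By Assumption \ref{as:grid}, their off-diagonal entries are at most $1/2$. Consider the row $r=e_j^\top M_i-e_{j'}^\top M_{i'}$. If $i=0$, then $r_j\ge1/2$, and the case $i'=0$ is symmetric. Otherwise $M_iB=I+\tilde qM_{i-1}$ gives $(rB)_j\ge1/2$, so $r$ has an entry of modulus at least $1/(2\kappa)$. Lemma \ref{lem:generic} proves the claim.

\emph{Step 2: the inputs.} The eigenvalues of each $M_i$ lie in $[1/\kappa,1/(1-q)]$. So $E=M_{k+1}M_k^{-1}$ is symmetric with $E_{dd}\ge(1-q)/\kappa$. Also $M_{k+1}-M_k=(\tilde qR)^k(M_1-I)$, whence $\|E-I\|_2\le\kappa\mu^k\le C\kappa L$. Given $x_1,\dots,x_{d-1}\in[0,2\omega]$, define $x_d$ by $(Ex)_d=0$. The preceding bounds give an integer $\kappa_1\le d^C$, independent of $\omega$, such that
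\begin{equation}\label{eq:x}
\|M_iM_k^{-1}x\|\le\kappa_1\omega\quad\text{for all }i,\qquad\|Ex-x\|\le\kappa_1L\omega=:\ell .
\end{equation}
Choose the scales
\[
\omega=\frac{\sigma}{100m\kappa_1},\quad
\rho=4m\ell=\frac{L\sigma}{25},\quad
\delta=\omega^2\min\{L,1/K\},\quad
\delta_1=\frac{c_0\delta}{m\kappa S},\quad
\delta_2=c_0\delta_1 .
\]
Consider the points $lL+l'\delta$, where $l,l'\ge0$ are integers with $lL\le\omega$ and $l'\delta\le L\omega$. They are $\delta$-separated and lie in $[0,2\omega]$. There are at least $\omega^2/\delta\ge K$ of them. Select $K$ of them, and call them $X(1),\dots,X(K)$. For a word $a$, put $x_j=X(a_j)$ for $j<d$, and
\[
u(a)=\bar u+M_k^{-1}x\in\mathcal U,\qquad z^{(i)}=M_iu(a)+b\,n_i .
\]
In particular, $z^{(k)}=\bar u^{(k)}+x$ and $z^{(k+1)}=\bar u^{(k+1)}+Ex$.

\emph{Step 3: the set $W$.} Let $a\in W$ if \eqref{eq:sep} holds and each of the numbers
\begin{equation}\label{eq:avoid}
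\bar u_j^{(k+1)}-\bar u_j^{(k)},\qquad z^{(i)}_j-\bar u_j^{(i')}\qquad(j\le d,\ i<k,\ i'\in\{k,k+1\})
\end{equation}
has distance more than $2\rho$ from $L\mathbb Z$. There are at most $2md$ such numbers. Each is affine in $b$, and \eqref{eq:slope} bounds the modulus of its slope. As $b$ runs over $[0,\frac12]$, the number sweeps an interval of length at least $L/(6\kappa)$. For uniform $b$, it therefore lies within $3\rho$ of $L\mathbb Z$ with probability at most $6\rho(1+6\kappa)/L\le2\kappa\sigma$.

We draw $b$ by rounding a uniform variable down to an equispaced grid of $[0,\frac12]$ with spacing at most $(1-q)\rho$. Rounding moves each number by at most $\rho$. Since $4md\kappa\sigma<1/200$, each word lies in $W$ with probability at least $0.99$. From now on we may assume that $W$ is nonempty.

\emph{Step 4: the reaction.} The \emph{reading windows} of node $j$ are the intervals of radius $\rho$ centered at $\bar u_j^{(k)}+lL$, for integers $l$ with $0\le lL\le\omega$. Its \emph{erasing windows} are defined in the same way from $\bar u_j^{(k+1)}$. Windows of one node are disjoint, by \eqref{eq:avoid} and $2\rho<L$. Windows of different nodes are disjoint, by \eqref{eq:sep} and $\omega+\rho<\sigma/2$. Given $F$, we modify $g_0$ inside the windows in three ways.

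First, for $j<d$ and $\nu\in[K]$, add the bump
\[
\frac{\delta_1T_j(\nu)}{R_{dj}}\,\beta\Bigl(\frac{t-\bar u_j^{(k)}-X(\nu)}{\delta}\Bigr).
\]
These bumps have disjoint supports inside reading windows. Their heights are at most $c_0\delta/m$, so their slopes are at most $q/m=q-\tilde q$.

Second, in each erasing window with center $t_0$, set $g=g_0(t_0)$ on $|t-t_0|\le3\ell$. Join this plateau smoothly to $g_0$ within the window, with slopes in $[0,q]$. This is possible because $\tilde q\rho<q(\rho-3\ell)$.

Third, on the plateau centered at $\bar u_d^{(k+1)}$, add
\[
\delta_2\sum_{l=0}^SP(l)\,\beta\Bigl(\frac{t-\bar u_d^{(k+1)}}{\delta_1}-l\Bigr).
\]
This fits on the plateau because $(S+1)\delta_1\le\delta\le\ell$, and its slope is at most $q$. The resulting $g$ satisfies $|g'|\le q$ and $|g(0)|\le\frac12+\rho+\delta\le1$. Hence $g\in\Gc$.

\emph{Step 5: the iterates.} Let $a\in W$ and $i<k$. By \eqref{eq:avoid}, the value $z_j^{(i)}$ avoids the windows of node $j$. By \eqref{eq:sep}, \eqref{eq:x} and $\kappa_1\omega<\sigma/2$, it avoids those of the other nodes. Hence $u^{(i)}=z^{(i)}$ for all $i\le k$.

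At stage $k$, each node $j<d$ lies at the center of the bump with $\nu=a_j$. Node $d$ lies in one of its own reading windows, since $|x_d|=|(Ex-x)_d|\le\ell$, and there $g=g_0$. Therefore
\[
u^{(k+1)}=\bar u^{(k+1)}+Ex+R\psi,\qquad \psi_j=\delta_1T_j(a_j)/R_{dj}\ \ (j<d),\qquad\psi_d=0 .
\]
At node $d$ this reads $u_d^{(k+1)}=\bar u_d^{(k+1)}+\delta_1\Sigma(a)$. For $j<d$, write $X(a_j)=lL+l'\delta$. Then $u_j^{(k+1)}$ is within $L\omega+\ell+\delta\le3\ell$ of $\bar u_j^{(k+1)}+lL$. So it lies on a plateau determined by $a_j$.

It follows that $g(u^{(k+1)})=p(a)+\delta_2F(a)e_d$, where $p(a)$ does not depend on $F$. Set $V(a,y)=R\bigl(u(a)+p(a)+\delta_2ye_d\bigr)$. The gap is at least $\delta_2/\kappa$, which has the stated size.
\end{proof}

\subsection{Implicit Euler with Newton's method}
Now $g$ must be nonincreasing and $g'$ must be Lipschitz. A bump of width $\delta$ then has height $\mathcal O(\delta^2)$, which would lose the sharp exponent. However, Newton's method also reads $g'$, so we store the tables in the slopes.

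\begin{proposition}\label{prop:newton}
Newton's method admits a dense random embedding with gap
\[
G\ge\Bigl(\frac{\eta}{mdS}\Bigr)^{C2^m}\frac1K .
\]
\end{proposition}
\begin{proof}
\emph{Step 1: the inputs.} We take $g(t)=-qt/2+\psi(t)$. Then \eqref{eq:newton} becomes
\begin{equation}\label{eq:newtonpsi}
u^{(i+1)}=R\bigl(u+\psi(u^{(i)})+\psi'(u^{(i)})(u^{(i+1)}-u^{(i)})\bigr).
\end{equation}
Put $w=R\bar u$. Lemma \ref{lem:generic} applies to the pairwise differences of the $2d$ numbers $\bar u_j,w_j$. For $\bar u_j-w_{j'}$ this follows from Assumption \ref{as:grid}, and for $w_j-w_{j'}$ it follows from $\|R^{-1}\|\le\kappa$. Let $W$ contain all words if these $2d$ numbers are $\sigma$-separated, and no words otherwise. Assume the first case, and set
\[
\lambda=\frac{c_0}\kappa,\quad\omega=\frac{\sigma}{8S},\quad b_1=\lambda\omega^2,\quad b_2=\lambda b_1^2,\quad
\delta=\frac{\omega}{4\kappa K},\quad\delta_1=\frac{\lambda\omega\delta}{S},\quad\delta_2=\frac{\lambda b_1\delta_1}2 .
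\]
Then $(S+1)\delta_1\le b_1/8$ and $b_2+\delta_2<b_1/4$. Let $u(a)=\bar u+x$, where $x_j=a_j\delta$ for $j<d$, and $x_d$ is defined by $(Rx)_d=0$. We have $\|x\|\le\kappa K\delta=\omega/4$, so $u(a)\in\mathcal U$.

\emph{Step 2: the reaction.} Write $\beta_\ell(t)=t\beta(t/\ell)$. This function equals $t$ for $|t|\le\ell/4$. Define the slopes
\[
p_j(\nu)=\frac{\delta_1T_j(\nu)}{R_{dj}(w_j-\bar u_j)},\qquad
\pi_l=\frac{\delta_2}{b_2+\delta_2-b_1-l\delta_1}.
\]
They satisfy $|p_j(\nu)|\le c_0\delta$ and $|\pi_l|\le\lambda\delta_1$. Put
\begin{align*}
\psi(t)&=\sum_{j<d}\sum_{\nu=1}^Kp_j(\nu)\,\beta_\delta(t-\bar u_j-\nu\delta)
+\frac{b_1}{R_{dd}}\,\beta\Bigl(\frac{t-\bar u_d}\omega\Bigr)+\frac{\chi(t-w_d)}{R_{dd}},\\
\chi(t)&=b_2\,\beta\Bigl(\frac t{b_1}-1\Bigr)+\sum_{l=0}^SP(l)\,\pi_l\,\beta_{\delta_1}(t-b_1-l\delta_1)-\lambda t^2\beta\Bigl(\frac t{b_1}\Bigr).
\end{align*}
Every summand of $\psi$ is a translate of $c\,\ell^{2-r}t^r\beta(t/\ell)$, for some $|c|\le c_0$, $\ell\le1$ and $r\in\{0,1,2\}$. At most two summands overlap. For small $c_0$ we obtain $|\psi|\le1$, $|\psi'|\le q/2$ and $|\psi''|\le\Lambda$. Hence $g\in\Gc$. The support of $\psi$ lies within $\omega/2$ of the points $\bar u_1,\dots,\bar u_d,w_d$.

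\emph{Step 3: the first iteration.} Let $u=u(a)$ and $t_i=u^{(i)}_d-w_d$. By \eqref{eq:newtonpsi}, we have $u^{(1)}=R(u+z)$ with
\[
z_j=p_j(a_j)(u_j^{(1)}-u_j)\quad(j<d),\qquad z_d=b_1/R_{dd}.
\]
Since $\|u^{(1)}-u\|\le4$, we get $\|z\|\le\omega/4$, and so $\|u^{(1)}-w\|\le\omega/2$. Thus $(u^{(1)}_j-u_j)/(w_j-\bar u_j)$ is within $\omega/\sigma=1/(8S)$ of one. As $(Ru)_d=w_d$, it follows that
\begin{equation}\label{eq:t1}
|t_1-b_1-\delta_1\Sigma(a)|\le\delta_1/8 .
\end{equation}

\emph{Step 4: the later iterations.} If $\|u^{(i)}-w\|\le\omega/2$, then only node $d$ meets the support of $\psi$. The uniquely solvable system \eqref{eq:newtonpsi} reduces to
\begin{equation}\label{eq:scalar}
u^{(i+1)}=Ru+t_{i+1}\frac{Re_d}{R_{dd}},\qquad t_{i+1}=\chi(t_i)+\chi'(t_i)(t_{i+1}-t_i).
\end{equation}
If also $|t_{i+1}|\le b_1$, then $\|u^{(i+1)}-w\|\le\omega/4+\kappa b_1\le\omega/2$, and the reduction applies again.

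By \eqref{eq:t1}, near $t_1$ we have $\chi(t)=b_2+F(a)\pi_l(t-b_1-l\delta_1)$ with $l=\Sigma(a)$. The choice of $\pi_l$ gives exactly
\[
t_2=b_2+\delta_2F(a)\in(0,b_1/4).
\]
On this interval $\chi(t)=-\lambda t^2$. So $t_{i+1}=\lambda t_i^2/(1+2\lambda t_i)\in(0,t_i)$ for all $i\ge2$. With $\zeta(t)=\lambda t/(1+\lambda t)$, this recursion reads $\zeta(t_{i+1})=\zeta(t_i)^2$.

Hence $t_m$ depends only on the bit $F(a)$, and \eqref{eq:scalar} defines $V(a,y)$. We have $\lambda/4\le\zeta'\le\lambda$ on $[0,1]$ and $\zeta(b_2)\ge\lambda b_2/2$. So the two values of $t_m$ differ by at least $(\lambda b_2/2)^{2^{m-2}}\delta_2/4$. The number $K$ enters this bound only through $\delta_2$, which is proportional to $1/K$.
\end{proof}

\begin{remark}\label{rem:efficient}
Suppose that $\tau,q$ are rational and $\mathcal U=[-1,1]^d$. In both constructions, membership in $W$ and the vectors $u(a),V(a,y)$ are obtained by rational linear algebra, without evaluating $\beta$. They can be computed exactly in time polynomial in $d$, $2^m$, $K$ and $S$.
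\end{remark}

\section{Statistical Query Lower Bounds}\label{sec:sq}
\subsection{The Threshold}
We now embed the parity functions and apply the argument of \cite{Kea,BFJ}.

\begin{proposition}\label{prop:sq}
There is a constant $C$ with the following property. Let $m\ge2$ and $\vartheta=(\eta/(md))^C$. For each $\eps$ there is a measure $\gamma$ on $\mathcal U$ for which every SQ learner of accuracy $\eps$ satisfies
\[
\frac{Q}{\xi^2}+1\ge\begin{cases}(\vartheta/\eps)^{d-1}&\text{for Picard's method, if }\eps\le\vartheta\mu^m,\\[2pt]
(\vartheta^{2^m}/\eps)^{d-1}&\text{for Newton's method, if }\eps\le\vartheta^{2^m}.\end{cases}
\]
\end{proposition}
\begin{proof}
Take $S=d$. Let $K=2^p$ be the largest power of two for which Proposition \ref{prop:picard} or \ref{prop:newton} guarantees $G\ge8\eps$. If $C$ is large enough, such a $K$ exists, and it is at least $3\vartheta/\eps$ or $3\vartheta^{2^m}/\eps$, respectively. Put $M=K^{d-1}$. By density, some realization of the embedding has $|W|\ge M/2$. Let $\gamma$ be the law of $u(a)$ for $a$ uniform on $W$.

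Identify $[K]$ with $\mathbb F_2^p$. Each of the $M$ parities $F_\theta(a)=\sum_j\langle\theta_j,a_j\rangle\bmod2$ is a table function. For any $\phi:W\to[-1,1]$, Parseval's identity gives
\begin{equation}\label{eq:parseval}
\sum_\theta\Bigl(\E_{a\in W}\,\phi(a)(-1)^{F_\theta(a)}\Bigr)^2\le\frac{M}{|W|}\le2 .
\end{equation}
A query can be written as $\varphi(u(a),V(a,y))=\varphi_0(a)+(-1)^y\varphi_1(a)$ with $|\varphi_1|\le1$. Let the oracle return $\E\varphi_0$ whenever this answer is valid. By \eqref{eq:parseval}, it is invalid for at most $2/\xi^2$ values of $\theta$.

Fix the random choices of the learner. For all but $2Q/\xi^2$ values of $\theta$, it receives the same answers and returns the same $H$. If this $H$ is accurate for $\theta$, then $(-1)^{\hat y}$ has correlation at least $7/8$ with $(-1)^{F_\theta}$, by \eqref{eq:decode}. By \eqref{eq:parseval}, this happens for at most two values of $\theta$. Averaging over the random choices gives $2Q/\xi^2+2\ge2M/3$, and the claim follows.
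\end{proof}

Recall that $m_*=\log(1/\eps)/\log(1/\mu)$ for Picard's method and $m_*=\log_2\log_2(1/\eps)$ for Newton's method.

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{as:class} and \ref{as:grid} hold, and fix $d$ and $\alpha\in(0,1)$. For either solver, the following hold as $\eps\to0$, uniformly in $m$.
\begin{enumerate}
\item[\emph{(a)}] If $m=1$ or $m\ge(1+\alpha)m_*$, then $\mathcal C(d,m,\eps)\le C\eps^{-13}$.
\item[\emph{(b)}] If $2\le m\le(1-\alpha)m_*$, then $\eps^{-(d-1)+o(1)}\le\mathcal C(d,m,\eps)\le C_d\,\eps^{-(d+5)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $m\ge(1+\alpha)m_*$, then $r_m=o(\eps)$. So (a) follows from Proposition \ref{prop:easy}. The upper bound in (b) is Proposition \ref{prop:generic}. For the lower bound, apply Proposition \ref{prop:sq} with $\eta=1$. For Picard's method, $\mu^m\ge\eps^{1-\alpha}$ and $\vartheta=\eps^{o(1)}$. For Newton's method, $2^m\le(\log_2(1/\eps))^{1-\alpha}$, and so $\vartheta^{2^m}=\eps^{o(1)}$.
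\end{proof}

For any fixed $m\ge2$, the proof gives the lower bound $c_{d,m}\eps^{-(d-1)}$ for small $\eps$. This is the cost of tabulating a general Lipschitz function of $d-1$ variables, although the only unknown is a function of one variable.

\begin{remark}
Rough initial data are not needed. Let $u^*$ sample a smooth function that vanishes on the boundary and has supremum norm below one, and take $\eta=h^r$ on a fine grid. Then all inputs have divided differences up to order $r$ bounded independently of $h$. In Proposition \ref{prop:sq}, this only changes $\vartheta$ by a power of $d$.
\end{remark}

\subsection{Uniformly Distributed Inputs}
The training loss of \cite{CKY} is the squared Euclidean error. Its population gradient depends on the labels only through numbers $\E\langle\varphi(u),v\rangle$, where $\varphi$ is a derivative of the network with respect to a weight. A \emph{correlational query} returns such a number to within $\xi$, under the normalization $\E\|\varphi\|_2^2\le1$. For these queries no special input distribution is needed. The proof adapts the periodic targets of \cite{SVWX,Sha}.

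\begin{theorem}\label{thm:uniform}
Consider Picard's method with $m=2$, and let $\gamma$ be uniform on $[-1,1]^d$. There is $c>0$ such that, for large $d$, every learner that reaches accuracy $d^{-8}$ with correlational queries has $Q/\xi^2\ge e^{cd}$.
\end{theorem}
\begin{proof}
Put $\ell=\frac14e^{-1/\sqrt\tau}$, $\delta=\ell/d$, $\delta_1=c_0\delta/(8\kappa)$ and $\delta_2=c_0\delta_1$. Split $[1-\ell,1]$ into $d$ cells of length $\delta$, with midpoints $t_l$. Fix a smooth cutoff $\chi_0$ that equals one for $|t|\le1-3\ell$ and zero for $|t|\ge1-2\ell$. For $\theta\in\{0,1\}^d$, let
\[
g_\theta(t)=\delta_2\chi_0(t)\sin(t/\delta_1)+c_0\sum_{l=1}^d\theta_l\,(t-t_l)\,\beta\bigl((t-t_l)/\delta\bigr).
\]
For small $c_0$, we have $g_\theta\in\Gc$ and $|g_\theta|\le\ell$. By Lemma \ref{lem:matrix}(c), $\|u^{(1)}\|\le1-3\ell$. Therefore
\[
\Phi_{g_\theta}(u)=Ru+\delta_2RZ_\theta(u),\qquad
Z_{\theta,j}(u)=\sin\Bigl(\sum_{i=1}^d\frac{R_{ji}}{\delta_1}\bigl(u_i+g_\theta(u_i)\bigr)\Bigr).
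\]
By the Gilbert--Varshamov bound, there are at least $e^{d/8}$ binary vectors of length $d$ with pairwise Hamming distance at least $d/4$. Keep $M=\lfloor e^{\ell d/32}/4\rfloor$ of them.

Let $\phi$ be either $g_\theta-g_{\theta'}$ with $\theta\ne\theta'$, or $2t+g_\theta+g_{\theta'}$ with $\theta,\theta'$ arbitrary. On the middle half of at least $d/4$ cells, $\phi$ is affine with slope of modulus at least $c_0$. Each frequency $\nu=R_{ji}/\delta_1$ is at least $8/(c_0\delta)$. So the integral of $e^{\mathrm i\nu\phi}$ over such a half cell has modulus at most $\delta/4$, and
\[
\Bigl|\frac12\int_{-1}^1e^{\mathrm i\nu\phi(t)}\,dt\Bigr|\le1-\frac{\ell}{32}.
\]
Now use the independence of the $u_i$ and $2\sin x\sin y=\cos(x-y)-\cos(x+y)$. We find that $\E Z_{\theta,j}Z_{\theta',j}$ is within $e^{-\ell d/32}$ of $\frac12$ if $\theta=\theta'$, and of $0$ otherwise. Hence the Gram matrix of the functions $Z_\theta/\sqrt d$ in $L^2(\gamma;\R^d)$ has its spectrum in $[\frac14,\frac34]$.

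For a query $\varphi$, this gives $\sum_\theta(\delta_2\E\langle R\varphi,Z_\theta\rangle)^2\le\delta_2^2d\le1$. So the answer $\E\langle\varphi,Ru\rangle$ is invalid for at most $\xi^{-2}$ values of $\theta$. For $\theta\ne\theta'$ we also get
\[
\E\|\Phi_{g_\theta}-\Phi_{g_{\theta'}}\|^2\ge\frac{\delta_2^2}{2\kappa^2}\ge\frac{d^{-14}}{C}.
\]
Thus, for large $d$, one predictor has accuracy $d^{-8}$ for at most one $\theta$. The count in the proof of Proposition \ref{prop:sq} gives $Q/\xi^2+1\ge2M/3$.
\end{proof}

\section{Polynomial-Time Learners}\label{sec:poly}
We now allow any randomized algorithm that reads the samples in binary and returns a predictor that can be evaluated in polynomial time. It must be accurate for all $g\in\Gc$ and all $\gamma$. We take $\tau$ and $q$ rational, and we use two standard hardness assumptions.

\begin{assumption}[Learning with errors \cite{Reg}]\label{as:lwe}
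Let $p$ be the least prime with $p\ge k^2$, and let $\theta$ be uniform in $\mathbb Z_p^k$. Consider independent samples $(x,\langle x,\theta\rangle+e\bmod p)$, where $x$ is uniform in $\mathbb Z_p^k$ and $e$ is a rounded centered Gaussian of standard deviation $k$. No algorithm running in time polynomial in $k$ distinguishes them from uniform samples with non-negligible advantage.
\end{assumption}

\begin{assumption}[Local pseudorandom generators \cite{Gol,DV}]\label{as:prg}
For every integer $\nu\ge2$ there are $k$ and $P_0:\{0,1\}^k\to\{0,1\}$ with the following property. Draw $\theta\in\{0,1\}^K$ uniformly, and draw $K^\nu$ independent uniform tuples $(i_1,\dots,i_k)$ of distinct elements of $[K]$. Given the tuples, no algorithm running in time polynomial in $K$ distinguishes the bits $P_0(\theta_{i_1},\dots,\theta_{i_k})$ from independent uniform bits with advantage above $1/3$.
\end{assumption}

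Both reductions use the usual passage from learning to distinguishing \cite{KV,DV}.

\begin{lemma}\label{lem:dist}
Suppose that a learner reaches accuracy $G/8$ from $n$ samples, where $G$ is the gap in Proposition \ref{prop:picard} or \ref{prop:newton}. Consider $2(n+t)$ independent, identically distributed words, labeled either by an unknown table function or by independent uniform bits. For large $t$, the two cases can be distinguished with advantage above $1/2$. The time needed is polynomial in $d,2^m,K,S,n,t$ and the running time of the learner.
\end{lemma}
\begin{proof}
Draw the embedding, and discard the words outside $W$. Reject if fewer than $n+t$ words remain. By density and Markov's inequality, this has probability at most $0.02$. Convert the first $n$ labeled words $(a,y)$ to pairs $(u(a),V(a,y))$, and run the learner within its time bound. Accept if $\hat y(a)=y$ for at least three quarters of the next $t$ words. Remark \ref{rem:efficient} bounds the running time.

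Condition on the embedding and on which positions were kept. The kept words are then independent and identically distributed. If the labels come from a table function, the training set is a valid sample for some $g\in\Gc$. By \eqref{eq:decode}, we accept with probability at least $0.98\cdot\frac23-o(1)$ as $t\to\infty$. If the labels are uniform, they are independent of the predictions, and we accept with probability $o(1)$.
\end{proof}

\begin{theorem}\label{thm:lwe}
Suppose Assumption \ref{as:lwe} holds. There is a constant $C$ with the following property. Let $m=m(d)\ge2$ and $\eps=\eps(d)\ge d^{-\mathcal O(1)}$ be computable in time polynomial in $d$, with
\[
\eps\le(md)^{-C}\mu^m\quad\text{(Picard)},\qquad \eps\le(md)^{-C2^m}\quad\text{(Newton)}.
\]
Then no learner reaches accuracy $\eps$ in time polynomial in $d$ and $1/\eps$.
\end{theorem}
\begin{proof}
Take $k=d-2$, $K=p$ and $S=dp$, and identify $[K]$ with $\mathbb Z_p$. For large $C$ the gap is at least $8\eps$. The hypotheses also make $2^m$ polynomial in $d$. From a sample $(x,z)$ and a fresh uniform bit $y$, form the word $a=(x,\,z+y\lfloor p/2\rfloor)$ with label $y$. If the samples are uniform, then $y$ is independent of $a$.

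Otherwise, let $T_j(\nu)=(-\theta_j\nu)\bmod p$ for $j\le k$, and $T_{d-1}(\nu)=\nu\bmod p$. Let $P(l)=1$ exactly when $l\bmod p\in(p/4,3p/4)$. Then $\Sigma(a)\equiv e+y\lfloor p/2\rfloor\pmod p$. So $y=F(a)$ unless $|e|\ge p/4-1$, which has probability $e^{-\Omega(k^2)}$. Lemma \ref{lem:dist} with $t=d$ turns a polynomial-time learner into a distinguisher, contrary to Assumption \ref{as:lwe}.
\end{proof}

For Picard's method and polynomially small $\eps$, Proposition \ref{prop:easy} and Theorem \ref{thm:lwe} place the boundary of polynomial time within $\mathcal O(\log d)$ iterations of $m_*$. The last result fixes the grid, so it allows constants with any dependence on $d$.

\begin{theorem}\label{thm:prg}
Suppose Assumption \ref{as:prg} holds. For every $\alpha>0$ there is $d_1$ with the following property. For either solver, any fixed $m\ge2$ and any fixed $d\ge d_1$, no polynomial-time learner achieves $\Egen=\mathcal O(n^{-\alpha})$ with probability at least $2/3$, uniformly in $g$ and $\gamma$.
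\end{theorem}
\begin{proof}
Choose an integer $\nu>\max\{1,2/\alpha\}$, take $k$ and $P_0$ from Assumption \ref{as:prg}, and put $d_1=\max\{d_0,k+1\}$. Pad each tuple with ones to obtain a word. Let $T_j(i)=2^{j-1}\theta_i$ for $j\le k$, and $T_j=0$ for $j>k$. Let $P$ apply $P_0$ to the $k$ lowest binary digits of its argument. This table function has $S=2^k$ and produces the pseudorandom bits.

As $K\to\infty$, the gap is $\Omega(1/K)$. Take $t=K$ and $n=\lfloor K^\nu/2\rfloor-K$. Then $n^{-\alpha}=o(K^{-2})$, so the learner has accuracy $G/8$ for large $K$. Lemma \ref{lem:dist} contradicts Assumption \ref{as:prg}.
\end{proof}

Under this assumption, no polynomial-time training procedure attains the rates $n^{-2/3}\log n$ and $n^{-1/2}\log n$ of \cite{CKY} on all grids, for any fixed $m\ge2$.

\section{Future Work and Conclusion}\label{sec:concl}
For the discretized Picard and Newton steps, low complexity structure controls the number of samples but not the cost of training. When $m=1$, or when the solver has converged, the reaction is evaluated at states that the learner observes, and training is a convex problem. In between, it is evaluated at hidden iterates, and the worst-case SQ cost is $\eps^{-d+\mathcal O(1)}$. This gives a reason to generate training data with a solver tolerance below the intended accuracy of the surrogate.

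Our results have three limitations. First, the constructions use the fact that a grid function takes finitely many values, so they do not cover the operators that are continuous in space. Second, the hard reactions are smooth but oscillate on small scales, and only the norms in Assumption \ref{as:class} are bounded uniformly. The exponent for smoother classes is open. Third, for uniformly distributed inputs we treat only two Picard iterations and correlational queries.

It would also be interesting to know whether the same threshold holds for the Picard solver that \cite{CKY} applies to viscous conservation laws. There the matrix acting on the nonlinearity changes sign, whereas our constructions use the positivity of $R$.

\end{document}
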